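\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{exa}{Example}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\FF}{\mathbf{F}}

\title{Dictatorship and Contrast in Fuzzy Group Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fuzzy group identification, each of $n\geq 3$ agents grades everybody's membership in a group, and an aggregator returns collective grades. Fioravanti and Tohm\'e showed that independence and consensus produce a dictator when individual and collective grades must fall on both sides of a fixed threshold, but not when only the empty and the full group are excluded.

We study the requirements that lie in between. Consider independent and unanimous aggregators on the profiles in which every agent uses the grades $0$ and $1$. Call an agent a dictator if those she grades $1$ always end up above those she grades $0$. We prove that an aggregator with the intermediate value property in each grade has a dictator as soon as it never gives everybody the same grade. If jumps of size at most $\gamma$ are allowed, the largest difference between the highest and the lowest collective grade that can be guaranteed without a dictator is exactly $\min\{3\gamma/4,(1+2\gamma)/5,1/2\}$ for $n\geq4$, and $\min\{2\gamma/3,1/2\}$ for $n=3$.
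\end{abstract}

\section{Introduction}

Suppose that the members of a department want to know which of them are ``experienced''. The notion is vague, so they answer with degrees between $0$ and $1$. Each of them can name somebody who clearly is experienced and somebody who clearly is not. Averaging their answers looks fair, but it may give all of them the same degree, and then nobody has been identified. It seems modest to ask for a procedure that always tells at least two people apart. This paper is about the price of that request.

The problem goes back to Kasher and Rubinstein (1997), who ask how a society can decide which of its members are $J$s. They show that if individual and collective answers must be nonempty proper subsets of the society, then consensus and independence leave only dictatorships. Alcantud and de Andr\'es Calle (2017) allow degrees of membership, introduce Fuzzy Collective Identity Functions (FCIFs), and find that this impossibility can be avoided.

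Our starting point is Theorem 3 of Fioravanti and Tohm\'e (2022), henceforth F-T, which shows that the answer depends on how ``nonempty and proper'' is translated. Let every agent use the degrees $0$ and $1$. A dictator appears if the outcome must also contain a $0$ and a $1$, or if it must contain degrees on both sides of a fixed threshold. Other rules, such as the average, are available if the outcome only has to differ from the constants $0$ and $1$. The proof of dictatorship relies on the threshold, which turns degrees into yes-or-no answers.

We obtain dictatorship without a threshold, and we find exactly where it stops. We assume throughout that there are $n\geq3$ agents and that FCIFs are independent and unanimous. Dictatorship is meant in Arrow's ordinal sense: on the domain just described, those whom the dictator grades $1$ always get higher collective degrees than those she grades $0$. Our results are the following.

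\begin{itemize}
\item Suppose that the FCIF has the intermediate value property in each individual degree. Then it has a dictator as soon as its outcome is never constant. Theorem \ref{t:gradual} proves this, as a characterization, for all domains and ranges that exclude constants and are defined by asking the lowest and the highest degree to be sufficiently far apart. The intermediate value property follows from continuity, and also from F-T's Fuzzy Independence when that axiom is imposed at every threshold.

\item On the domain where everybody uses $0$ and $1$, Theorem \ref{t:ranges} determines which ranges of this kind, with or without constants, force a dictator. It does so both with and without the intermediate value property.

\item On the same domain, Theorem \ref{t:contrast} gives the exact trade-off between the size $\gamma$ of the jumps of a FCIF and the contrast, that is, the difference between the highest and lowest degree, that it can guarantee without a dictator. For $n\geq4$ the optimal contrast is
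$$\min\Big\{\frac{3\gamma}{4},\ \frac{1+2\gamma}{5},\ \frac12\Big\},$$
and for $n=3$ it is $\min\{2\gamma/3,1/2\}$. The upper bound $1/2$ is implicit in F-T's theorem with threshold $1/2$. The other bounds and the optimal rules are, to our knowledge, new.
\end{itemize}

The theorem of Kasher and Rubinstein has been extended in several other directions. Maniquet and Mongin (2016) allow more than two categories, Cailloux et al.\ (2024) weaken unanimity, Filmus (2026a) gives a quantitative version, and Fioravanti, Kurata and Stamatis (2026) let the outcome assign several categories to an object. With graded memberships, Cho and Park (2018) and Fioravanti (2024) characterize weighted averages in models where the degrees of an object add up to one across categories.

The closest general results are those of Filmus (2025, 2026b). The second of these papers allows infinitely many degrees and a range different from the domain. It gives criteria under which every independent aggregator either depends on a single agent or has the product of its coordinate images inside the range. That conclusion fails in our setting (see Example \ref{e:basic}), where the dictator controls comparisons but other agents may affect the degrees.

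Three ideas that we use come from elsewhere. That continuity conflicts with excluding total indifference is the theme of topological social choice; see Chichilnisky (1982), Baryshnikov (1993) and Huang (2009). Chichilnisky's conclusion is that a rule can be deformed into a dictatorship, whereas independence will give us a dictator for the rule itself. Measuring how large a discontinuity must be to evade a topological obstruction goes back to Dubins and Schwarz (1981). Finally, we locate the dictator as a pivotal agent, as Barber\`a (1980) does for Arrow's theorem. Our proofs are elementary and use none of these results.

Section 2 sets up the model. Section 3 contains the dictatorship theorems and Section 4 the trade-off between jumps and contrast. Section 5 closes with some open questions.

\section{Model and axioms}

The set of agents is $N=\{1,\ldots,n\}$, with $n\geq3$. A \emph{membership function} is a map from $N$ to $[0,1]$. Each agent $i$ reports one, her \emph{opinion} $p_i$, and a \emph{profile} is a list $P=(p_1,\ldots,p_n)$. The \emph{column} of $j$ is the vector $P^j=(p_1(j),\ldots,p_n(j))$ of the degrees that $j$ receives. A FCIF assigns a membership function $f^P$ to each profile $P$ in its domain.

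We describe domains and ranges by saying which pairs of degrees count as sufficiently far apart. A \emph{standard} is a relation $\prec$ on $[0,1]$ such that $0\prec1$, such that $a\prec b$ implies $a\leq b$, and such that
$$a'\leq a\prec b\leq b'\quad\Longrightarrow\quad a'\prec b'.$$
It is \emph{strict} if there is no $t$ with $t\prec t$. We write $\FF(\prec)$ for the set of membership functions $f$ with $\min f\prec\max f$, and $\PP(\prec)$ for the set of profiles with all opinions in $\FF(\prec)$. Thus $\prec$ is strict exactly when $\FF(\prec)$ contains no constant function.

\begin{exa}
The first three standards below give the restrictions of F-T.
\begin{itemize}
\item If $0\prec1$ is the only related pair, we get the smallest sets, $\FF^*$ and $\PP^*$.
\item For a fixed $\alpha\in(0,1]$, the condition $a<\alpha\leq b$ gives $\FF^{**}$ and $\PP^{**}$.\footnote{This is the reading used in F-T's proof. Their definition has two weak inequalities, which gives a standard that is not strict. Theorem \ref{t:ranges} covers both readings of the range.}
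\item The conditions $a\leq b$, $a<1$, $b>0$ give $\FF^{***}$ and $\PP^{***}$, which exclude only the constants $0$ and $1$. This standard is not strict.
\item The condition $a<b$ is the largest strict standard. It excludes only constant functions.
\item For $\delta\in(0,1]$, the condition $b-a\geq\delta$ gives sets that we denote by $\FF_\delta$ and $\PP_\delta$.
\end{itemize}
\end{exa}

The first two axioms concern agreement. FC is the one assumed by F-T, and it implies U. Our dictatorship results need only U, while all our examples satisfy FC.
\begin{itemize}
\item \textbf{Fuzzy Consensus} (FC): $\min_i p_i(j)\leq f^P(j)\leq\max_i p_i(j)$ for all $P$ and $j$.
\item \textbf{Unanimity} (U): if $p_i(j)=t$ for all $i$, then $f^P(j)=t$.
\end{itemize}

The next two axioms are the forms of independence considered by F-T. We impose the second one at every threshold.
\begin{itemize}
\item \textbf{Independence} (I): if $P^j=Q^j$, then $f^P(j)=f^Q(j)$.
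\item \textbf{Fuzzy Independence} (FI): for every $\alpha\in[0,1]$, if $p_i(j)\geq\alpha\Leftrightarrow q_i(j)\geq\alpha$ for all $i$, then $f^P(j)\geq\alpha\Leftrightarrow f^Q(j)\geq\alpha$.
\end{itemize}
Every $x\in[0,1]^N$ is the column of $j$ in some profile of $\PP^*$, since two other agents can be given the constant columns $\mathbf 0$ and $\mathbf 1$. So under I there are unique functions $f_j:[0,1]^N\to[0,1]$ with $f^P(j)=f_j(P^j)$.

The last axiom applies to independent FCIFs and has a parameter $\gamma\in[0,1]$. It says that an agent who gradually changes one of her degrees cannot make the outcome jump over a closed interval of length $\gamma$.
\begin{itemize}
\item \textbf{Graduality} (G$_\gamma$): if the columns $x$ and $y$ differ in only one entry, $f_j(x)<w$ and $f_j(y)>w+\gamma$, then $f_j(z)\in[w,w+\gamma]$ for some $z$ on the segment from $x$ to $y$.
\end{itemize}
Axiom G$_0$ is the intermediate value property in each variable, and G$_1$ is no restriction at all. A \emph{box} is a product of $n$ nonempty closed subintervals of $[0,1]$, which may be single points.

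\begin{lem}\label{l:grad}
\begin{enumerate}
\item[(a)] If I holds and $\limsup_{y\to x}|f_j(y)-f_j(x)|\leq\gamma$ for all $j$ and $x$, then G$_\gamma$ holds.
\item[(b)] FI implies I and G$_0$.
\item[(c)] Assume I and G$_\gamma$, and let $X$ be a box. If $f_j(X)$ contains a value $\leq w+\gamma$ and a value $\geq w$, then it meets $[w,w+\gamma]$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) If G$_\gamma$ fails on a segment, then the conditions $f_j<w$ and $f_j>w+\gamma$ split it into two nonempty sets. By the hypothesis both are relatively open, which is impossible.

(b) If $P^j=Q^j$, then $f^P(j)$ and $f^Q(j)$ lie on the same side of every threshold, so I holds. Let $x$ and $y$ differ only in entry $i$, with $f_j(x)<w<f_j(y)$. By FI, $\min\{x_i,y_i\}<\alpha\leq\max\{x_i,y_i\}$ for every $\alpha\in(f_j(x),f_j(y)]$. Hence the segment contains a column $z$ with $z_i=w$. At the threshold $w$, the entry $z_i$ is on the side of $\max\{x_i,y_i\}$. At the thresholds in $(w,f_j(y)]$, it is on the side of $\min\{x_i,y_i\}$. If $x_i>y_i$, then FI gives both $f_j(z)<w$ and $f_j(z)\geq f_j(y)$, which is absurd. So $x_i<y_i$, and FI gives $w\leq f_j(z)<\alpha$ for all $\alpha\in(w,f_j(y)]$. Thus $f_j(z)=w$.

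(c) Otherwise $X$ contains a column with value below $w$ and one with value above $w+\gamma$. Pass from the first to the second by changing one entry at a time. The path stays in $X$, and one of its steps contradicts G$_\gamma$.
\end{proof}

Let $\prec$ be strict. Agent $d$ is a \emph{dictator} for a FCIF on $\PP(\prec)$ if, for all $P\in\PP(\prec)$ and $j,k\in N$,
$$p_d(k)\prec p_d(j)\quad\Longrightarrow\quad f^P(k)<f^P(j).$$
This is weaker than being the \emph{Dictatorial FCIF} $f^P=p_d$. The next example shows that the stronger conclusion is not available.

\begin{exa}\label{e:basic}
Both of the following FCIFs on $\PP^*$ satisfy FC, I and G$_0$, and have agent $1$ as a dictator.
\begin{itemize}
\item A weighted average in which agent $1$ has weight $\omega>1/2$ takes values in $\FF_{2\omega-1}$.
\item The rule $f_j(x)=x_1+x_1(1-x_1)(x_2-x_1)$ takes values in $\FF^*$.
\end{itemize}
Accordingly, under I, the uniqueness claims in F-T's Theorem 3 have to be understood as the existence of a decisive agent, which is what their proof constructs. Corollary \ref{c:FT} gives the precise statement.
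\end{exa}

\section{Dictatorship}

Fix a strict standard $\prec$ and a FCIF on $\PP(\prec)$ that satisfies U and I. We first show, with no assumption on the range or on jumps, that the absence of a dictator can be detected on at most four columns.

Let $K\subseteq N$. A family of boxes $(X_j)_{j\in K}$ is \emph{admissible} if, for every choice of columns $x^j\in X_j$ and every $i\in N$,
$$\min_{j\in K}x^j_i\ \prec\ \max_{j\in K}x^j_i .$$
Any such choice gives a profile in $\PP(\prec)$, however the remaining columns are filled in. An admissible family is a \emph{straddle} of order $|K|$ at level $t$ if each $f_j(X_j)$ contains a value $\leq t$ and a value $\geq t$.

Given an agent $i$ and a set $B\subseteq N\setminus\{i\}$, let $\bar B=N\setminus(B\cup\{i\})$. We write $[B,s]$ for the column with entry $s$ at $i$, entries $1$ on $B$ and entries $0$ on $\bar B$. We write $L_B$ for the box $\{[B,s]:0\leq s\leq1\}$. The agent $i$ will be clear from the context.

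\begin{lem}\label{l:pivot}
If there is no straddle of order at most $3$, then there is an agent $d$ such that
\begin{equation}\label{e:main}
f_l(x)>f_j([B,a])\qquad\text{and}\qquad f_l(y)<f_j([B,b])
\end{equation}
whenever $j\neq l$, $B\subseteq N\setminus\{d\}$, $a\prec b$, $x_d\geq b$ and $y_d\leq a$.
\end{lem}

\begin{proof}
For $j\neq k$, say that $(i,B)$ is \emph{pivotal} for $(j,k)$ at $a\prec b$ if
$$f_j([B,a])<f_k([\bar B,b])\qquad\text{and}\qquad f_k([\bar B,a])<f_j([B,b]).$$

\emph{Step 1.} We claim that in this case, if $l\notin\{j,k\}$, $x_i\geq b$ and $y_i\leq a$, then
\begin{equation}\label{e:piv}
\begin{split}
f_l(x)&>\max\{f_j([B,a]),\,f_k([\bar B,a])\},\\
f_l(y)&<\min\{f_j([B,b]),\,f_k([\bar B,b])\}.
\end{split}
\end{equation}
Let $t$ be the maximum in the first line. The roles of $(j,B)$ and $(k,\bar B)$ are symmetric, so assume that $t=f_j([B,a])$. Then $f_k([\bar B,a])\leq t<f_k([\bar B,b])$. Consider
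$$X_j=\{[B,a]\},\qquad X_k=L_{\bar B},\qquad X_l=\{z:z_i\geq b\}.$$
This family is admissible: agent $i$ gives $a$ to $j$ and at least $b$ to $l$, and every other agent gives $0$ to one of $j,k$ and $1$ to the other. The box $X_l$ contains $x$ and $\mathbf 1$, and $f_l(\mathbf 1)=1$. So $f_l(x)\leq t$ would make the family a straddle. This proves the first line.

For the second line, assume that the minimum is $t=f_j([B,b])$. Then $f_k([\bar B,a])<t\leq f_k([\bar B,b])$. If $f_l(y)\geq t$, the boxes $\{[B,b]\}$, $L_{\bar B}$ and $\{z:z_i\leq a\}$ form a straddle, since the last one contains $y$ and $\mathbf 0$.

\emph{Step 2.} In this step, pivotal means pivotal at $0\prec1$. Let $\mathbf 1_A$ be the indicator column of $A\subseteq N$. For $j\neq k$ we have $f_j(\mathbf 1_A)\neq f_k(\mathbf 1_{N\setminus A})$, because equality would give a straddle of order $2$. Say that $A$ \emph{wins} for $(j,k)$ if the first value is the larger one, and \emph{loses} otherwise. Then $(i,B)$ is pivotal for $(j,k)$ exactly when $B$ loses and $B\cup\{i\}$ wins. By U, $\emptyset$ loses and $N$ wins, so pivotal pairs exist.

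Let $(i,B)$ be pivotal for $(j,k)$, and let $l\notin\{j,k\}$. Taking $x=[\bar B,1]$ and $y=[\bar B,0]$ in \eqref{e:piv} shows that $(i,B)$ is pivotal for $(j,l)$. Taking $x=[B,1]$ and $y=[B,0]$ shows that it is pivotal for $(l,k)$. Since $n\geq3$, such substitutions connect all ordered pairs of distinct agents, so $(i,B)$ is pivotal for all of them. Now \eqref{e:piv} gives
\begin{equation}\label{e:both}
f_l(x)>f_j(\mathbf 1_B)\ \text{ and }\ f_l(x)>f_j(\mathbf 1_{\bar B})\qquad\text{whenever } l\neq j \text{ and } x_i=1.
\end{equation}

Suppose that $(i',B')$ is also pivotal, with $i'\neq i$. Let $C$ be whichever of $B$ and $\bar B$ contains $i'$. Let $C'$ be whichever of $B'$ and $N\setminus(B'\cup\{i'\})$ contains $i$. Then \eqref{e:both} for $(i,B)$ gives $f_1(\mathbf 1_{C'})>f_2(\mathbf 1_C)$, and \eqref{e:both} for $(i',B')$ gives the opposite inequality. Therefore all pivotal pairs have the same agent, whom we call $d$.

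\emph{Step 3.} A set $B\subseteq N\setminus\{d\}$ loses for every $(j,k)$. Otherwise, adding its members one at a time to $\emptyset$ would produce a pivotal agent in $B$. So, with $i=d$ from now on, $f_j([B,0])<f_k([\bar B,1])$.

Let $a\prec b$. The boxes $X_j=\{[B,s]:s\leq a\}$ and $X_k=\{[\bar B,s]:s\geq b\}$ form an admissible family that is not a straddle. Hence the convex hulls of $f_j(X_j)$ and $f_k(X_k)$ are disjoint, and by the last inequality the first lies below the second. In particular $f_j([B,a])<f_k([\bar B,b])$. This holds for all $B$ and all $j\neq k$, so every $(d,B)$ is pivotal for every $(j,k)$ at $a\prec b$. Step 1 then gives \eqref{e:main}.
\end{proof}

\begin{lem}\label{l:four}
Suppose that there is no straddle of order at most $3$, and that the agent $d$ of Lemma \ref{l:pivot} is not a dictator. Then $n\geq4$. Moreover, there are distinct agents $j,k,l,h$ and columns $x,y$, with $y_d\prec x_d$ and $f_j(x)\leq f_k(y)$, such that
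$$X_j=\{x\},\quad X_k=\{z:z_d\leq y_d\},\quad X_l=L_\emptyset,\quad X_h=L_{N\setminus\{d\}}$$
is a straddle at level $f_j(x)$.
\end{lem}

\begin{proof}
As $d$ is not a dictator, some $P\in\PP(\prec)$ has columns $x=P^j$ and $y=P^k$ with $a:=y_d\prec x_d=:b$ and $t:=f_j(x)\leq f_k(y)$. Here $j\neq k$, because $\prec$ is strict. By \eqref{e:main}, for every $B\subseteq N\setminus\{d\}$,
\begin{equation}\label{e:sides}
f_m([B,a])<t\ \text{ if } m\neq j,\qquad f_m([B,b])>t\ \text{ if } m\neq k.
\end{equation}

If $n\geq4$, take any two further agents $l$ and $h$. The family in the statement is admissible: $d$ gives $b$ to $j$ and at most $a$ to $k$, and everybody else gives $0$ to $l$ and $1$ to $h$. It is a straddle by \eqref{e:sides} and because $X_k$ contains $\mathbf 0$ and $y$.

Suppose that $n=3$, and let $l$ be the third agent. Each $p_i$ attains its minimum or its maximum at $j$ or at $k$. Hence $\min\{x_i,y_i\}\prec1$ or $0\prec\max\{x_i,y_i\}$. Let $B$ be the set of the agents $i\neq d$ for whom the first relation holds. Take $X_j=\{x\}$ and $X_l=L_B$, and let $X_k$ be the smallest box containing $y$ and $[\bar B,a]$.

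In this family $d$ gives $b$ to $j$ and $a$ to $k$. An agent $i\in B$ gives $x_i$ to $j$, at most $y_i$ to $k$, and $1$ to $l$. An agent $i\in\bar B$ gives $x_i$ to $j$, at least $y_i$ to $k$, and $0$ to $l$. So the family is admissible. By \eqref{e:sides} it is a straddle of order $3$ at level $t$, contrary to the hypothesis.
\end{proof}

In particular, if there are no straddles, then $d$ is a dictator. We can now characterize the gradual FCIFs for any strict domain and range.

\begin{teo}\label{t:gradual}
Let $\prec$ and $\lhd$ be strict standards. A FCIF on $\PP(\prec)$ that satisfies U, I and G$_0$ takes values in $\FF(\lhd)$ if and only if there is an agent $d$ such that, for all $P\in\PP(\prec)$ and $j,k\in N$,
$$p_d(k)\prec p_d(j)\quad\Longrightarrow\quad f^P(k)\lhd f^P(j).$$
In particular, its outcome is never constant if and only if it has a dictator.
\end{teo}

\begin{proof}
The condition is sufficient, because $\min p_d\prec\max p_d$ in every profile.

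Conversely, suppose that the FCIF takes values in $\FF(\lhd)$. Given a straddle at level $t$, Lemma \ref{l:grad}(c) provides a column with value exactly $t$ in each of its boxes. Giving the remaining agents the constant column $t$ yields a constant outcome, which is not in $\FF(\lhd)$. So there are no straddles, and the agent $d$ of Lemma \ref{l:pivot} is a dictator.

Take $P$ with $a:=p_d(k)\prec p_d(j)=:b$. Then $u:=f^P(k)<f^P(j)=:v$. We modify the columns of the agents $l\notin\{j,k\}$. For $i\neq d$, replace $p_i(l)$ by $1$ if it is the maximum of the original $p_i$, and by $0$ otherwise. The maximum of $p_i$ does not decrease and its minimum does not increase, so $p_i$ stays in $\FF(\prec)$.

The column of $l$ now lies in some $L_B$. By \eqref{e:main}, $f_l([B,a])<v$ and $f_l([B,b])>u$. By G$_0$ the set $f_l(L_B)$ is an interval, so it meets $[u,v]$. Choose $p_d(l)$ so that the degree of $l$ lies in $[u,v]$. The opinion of $d$ still contains $a$ and $b$, so the new profile is in $\PP(\prec)$. Its outcome has minimum $u$ and maximum $v$, and therefore $u\lhd v$.

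The last assertion is the case in which $\lhd$ is $<$.
\end{proof}

By Lemma \ref{l:grad}(b), nothing about jumps has to be assumed when independence is imposed at every threshold:

\begin{coro}
Let $\prec$ be strict. A FCIF on $\PP(\prec)$ that satisfies FC and FI, and whose outcome is never constant, has a dictator.
\end{coro}

Theorem \ref{t:gradual} also bounds the distance to the Dictatorial FCIF.

\begin{coro}
Let $0<\varepsilon\leq\delta\leq1/2$. If a FCIF from $\PP_\delta$ to $\FF_\varepsilon$ satisfies U, I and G$_0$, then there is an agent $d$ such that $|f^P(j)-p_d(j)|\leq\delta-\varepsilon$ whenever $\delta\leq p_d(j)\leq1-\delta$. This bound is attained.
\end{coro}

\begin{proof}
Let $d$ be given by Theorem \ref{t:gradual}, and let $s=p_d(j)$. Keep the column of $j$ and give two other agents the constant columns $s-\delta$ and $s+\delta$. The profile is in $\PP_\delta$, so $s-\delta+\varepsilon\leq f^P(j)\leq s+\delta-\varepsilon$. The continuous rule $f_j(x)=\min\{\max_i x_i,\ x_1+\delta-\varepsilon\}$ satisfies FC and attains the bound. It maps $\PP_\delta$ to $\FF_\varepsilon$ because $x_1\leq f_j(x)\leq x_1+\delta-\varepsilon$.
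\end{proof}

To construct FCIFs on $\PP^*$ without a dictator, we use rules that consult only agents $1$ and $2$. Call $(p_1(j),p_2(j))$ the \emph{point} of $j$. In a profile of $\PP^*$, each of the four sides of the square $[0,1]^2$ contains the point of some agent. We say that the side \emph{supplies} the collective degree of that agent.

Let $\varphi_1,\ldots,\varphi_n$ be functions on the boundary of the square such that $\min\{z_1,z_2\}\leq\varphi_j(z)\leq\max\{z_1,z_2\}$. For a column $x$, write $(x_1,x_2)=(1-r)(\frac12,\frac12)+rz$, with $r\in[0,1]$ and $z$ on the boundary, and set
$$f_j(x)=\frac{1-r}{2}+r\,\varphi_j(z).$$
We call this a \emph{square rule}. It satisfies FC and I. None of the agents $3,\ldots,n$ is a dictator, since agents $1$ and $2$ prevail when they agree.

If $\limsup_{z'\to z}|\varphi_j(z')-\varphi_j(z)|\leq\gamma$ for all $j$ and all boundary points $z$, then the square rule satisfies G$_\gamma$ by Lemma \ref{l:grad}(a). Indeed, $r$ and $z$ vary continuously away from the center of the square, and $f_j$ is continuous at the center because $|f_j(x)-\frac12|\leq r/2$.

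\begin{teo}\label{t:ranges}
Let $\lhd$ be any standard, and consider the FCIFs from $\PP^*$ to $\FF(\lhd)$ that satisfy FC and I.
\begin{enumerate}
\item All of them have a dictator if and only if there is no $t$ with $0\lhd t\lhd1$.
\item All those that satisfy G$_0$ have a dictator if and only if $\lhd$ is strict.
\end{enumerate}
Both ``if'' statements remain true with U in place of FC, and on every domain $\PP(\prec)$ with $\prec$ strict.
\end{teo}

\begin{proof}
1. Suppose that there is a straddle at level $t$. Choose a column with value $\leq t$ in each box, and give the remaining agents the constant column $t$. The outcome is in $\FF(\lhd)$ and all its degrees are at most $t$, so $0\lhd t$. Choosing values $\geq t$ gives $t\lhd1$. Hence, if no such $t$ exists, there are no straddles and there is a dictator.

Conversely, let $0\lhd t\lhd1$. Consider the square rule with $\varphi_j(0,1)=t$ for all $j$, with $\varphi_1(1,0)=0$, and with $\varphi_j(1,0)=1$ for $j\neq1$. At all other points, let $\varphi_j$ be $0$ on the left and bottom sides and $1$ on the right and top sides.

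If nobody has the point $(1,0)$, the bottom side supplies $0$ and the right side supplies $1$. If somebody has it, her degree is $0$ or $1$, while the left side supplies a degree $\leq t$ and the top side a degree $\geq t$. In each case the outcome is in $\FF(\lhd)$.

Agent $1$ is not a dictator: if agents $1$ and $2$ have the points $(1,0)$ and $(0,1)$, their degrees are $0$ and $t$. Agent $2$ is not one either: if agents $2$ and $3$ have those points, their degrees are $1$ and $t$.

2. If $\lhd$ is strict, apply Theorem \ref{t:gradual}. If $t\lhd t$, let $f_j(x)$ be the median of $\min_i x_i$, $t$ and $\max_i x_i$. This rule is continuous and satisfies FC and I. A column containing a $0$ gets at most $t$, and one containing a $1$ gets at least $t$, so the outcome is in $\FF(\lhd)$. All columns containing both get $t$, so there is no dictator.
\end{proof}

The dictatorship statements in F-T's Theorem 3, under I, are special cases.

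\begin{coro}\label{c:FT}
Consider FCIFs that satisfy U and I.
\begin{enumerate}
\item A FCIF on $\PP^*$ takes values in $\FF^*$ if and only if there is an agent $d$ with $f^P(j)=p_d(j)$ whenever $p_d(j)\in\{0,1\}$.
\item A FCIF on $\PP^{**}$ takes values in $\FF^{**}$ if and only if there is an agent $d$ with $f^P(j)\geq\alpha\Leftrightarrow p_d(j)\geq\alpha$ for all $P$ and $j$. The same holds on $\PP^*$, with the equivalence required only when $p_d(j)\in\{0,1\}$.
\end{enumerate}
\end{coro}

\begin{proof}
The conditions are clearly sufficient. For necessity, let $\prec$ and $\lhd$ be the standards of the domain and the range. No $t$ satisfies $0\lhd t\lhd1$, so there is a dictator $d$. Let the column $x$ of $j$ satisfy $0\prec x_d$. Complete it to a profile in which $d$ gives $0$ to everybody except $j$, and every other agent uses $0$ and $1$ outside $j$. Then $j$ has the highest collective degree, so $0\lhd f_j(x)$. Symmetrically, $x_d\prec1$ implies $f_j(x)\lhd1$. These two implications are the stated conditions.
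\end{proof}

\section{Contrast}

The \emph{contrast} of a FCIF on $\PP^*$ is
$$c=\inf_{P\in\PP^*}\big(\max f^P-\min f^P\big).$$
Taking values in $\FF^*$ means that $c=1$. By Theorem \ref{t:ranges}, under U and I a dictator is forced by $c>1/2$, and under G$_0$ already by $c>0$. We now find the critical contrast for every size of jumps. Let
$$\Phi_3(\gamma)=\min\Big\{\frac{2\gamma}{3},\frac12\Big\},\qquad
\Phi_n(\gamma)=\min\Big\{\frac{3\gamma}{4},\frac{1+2\gamma}{5},\frac12\Big\}\quad\text{for } n\geq4.$$
For $n\geq4$ the three terms give the minimum on $[0,\frac47]$, $[\frac47,\frac34]$ and $[\frac34,1]$, respectively.

\begin{teo}\label{t:contrast}
Let $n\geq3$ and $\gamma\in[0,1]$.
\begin{enumerate}
\item Every FCIF on $\PP^*$ that satisfies U, I and G$_\gamma$ and has contrast greater than $\Phi_n(\gamma)$ has a dictator.
\item There is a FCIF on $\PP^*$ that satisfies FC, I and G$_\gamma$, has contrast exactly $\Phi_n(\gamma)$, and has no dictator.
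\end{enumerate}
\end{teo}

\begin{proof}
1. Consider a FCIF that satisfies U, I and G$_\gamma$, has no dictator, and has contrast $c>0$. We show that $c\leq\Phi_n(\gamma)$. Theorem \ref{t:ranges}, applied to the range $\FF_c$, gives $c\leq1/2$.

Fix $e\in(0,c)$, and call $[w,w+e]$ the \emph{window} at $w$. If $(X_j)_{j\in K}$ is admissible, then no window meets all the sets $f_j(X_j)$. Otherwise we could choose columns with values in that window and add constant columns with values in it, obtaining an outcome whose degrees differ by at most $e$.

Next let $X$ be a box such that $Y=f_j(X)$ contains a value $\leq t$ and a value $\geq t$. Put $u=\sup(Y\cap[0,t])$ and $v=\inf(Y\cap[t,1])$. Since $Y$ misses $(u,v)$, Lemma \ref{l:grad}(c) gives $v-u\leq\gamma$. If the window at $w$ contains $t$ and misses $Y$, then $u\leq w\leq v-e$. Thus:
\begin{quote}
$(\ast)$ The numbers $w\in[t-e,t]$ whose windows miss $Y$ lie in an interval of length $\max\{\gamma-e,0\}$.
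\end{quote}

Take a straddle of order $r$ at level $t$. We may assume that $t$ belongs to one of the sets $f_j(X_j)$: choose a value $\leq t$ in each of them and replace $t$ by the largest of these values. The window at any $w\in[t-e,t]$ meets that set, so it misses one of the other $r-1$. By $(\ast)$, $e\leq(r-1)\max\{\gamma-e,0\}$. Hence $e<\gamma$ and $e\leq(r-1)\gamma/r$. Letting $e$ tend to $c$,
\begin{equation}\label{e:order}
c\leq\frac{r-1}{r}\,\gamma .
\end{equation}

If there is a straddle of order at most $3$, we get $c\leq\Phi_3(\gamma)$. This suffices, because $\Phi_3\leq\Phi_n$: the number $(1+2\gamma)/5$ is at least $2\gamma/3$ when $\gamma\leq3/4$, and at least $1/2$ otherwise.

In the remaining case, Lemma \ref{l:four} gives $n\geq4$ and a straddle of order $4$, so $c\leq3\gamma/4$ by \eqref{e:order}. In the notation of that lemma, $x_d=1$ and $y_d=0$. Let $t=f_j(x)$ and $t'=f_k(y)$. We claim that
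\begin{equation}\label{e:middle}
c\leq t\leq t'\leq1-c.
\end{equation}
Give $j$ the column $x$, give $k$ the column $[N\setminus\{d\},0]$, and give everybody else $\mathbf 0$. This profile is in $\PP^*$. By \eqref{e:main}, its outcome has maximum $t$ and minimum $0$, so $t\geq c$. Likewise, give $k$ the column $y$, give $j$ the column $[\emptyset,1]$, and give everybody else $\mathbf 1$. The outcome has minimum $t'$ and maximum $1$, so $t'\leq1-c$. This proves \eqref{e:middle}.

If $t'-e\leq w\leq t$, the window at $w$ contains both $t\in f_j(X_j)$ and $t'\in f_k(X_k)$. It must therefore miss $f_l(X_l)$ or $f_h(X_h)$. By $(\ast)$,
$$e-(t'-t)\leq2(\gamma-e).$$
This also holds when there is no such $w$, since then the left side is negative and $e<\gamma$. With \eqref{e:middle} we obtain $3e\leq2\gamma+1-2c$. Letting $e$ tend to $c$ gives $c\leq(1+2\gamma)/5$.

\medskip
2. Let $\varepsilon=\Phi_n(\gamma)$. By part 1, it is enough to find a square rule that satisfies G$_\gamma$, has no dictator, and has contrast at least $\varepsilon$.

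\emph{(a) Suppose that $n=3$, or $\gamma=0$, or $\gamma\geq3/4$.} Then $\varepsilon=\min\{2\gamma/3,1/2\}$. Define
\begin{align*}
\varphi_j(0,s)&=\min\{s,\tfrac12\}, & \varphi_j(s,0)&=\min\{s,\tfrac{1-\varepsilon}{2}\}\quad(s<1),\\
\varphi_j(s,1)&=\max\{s,\tfrac12\}, & \varphi_j(1,s)&=\max\{s,\tfrac{1+\varepsilon}{2}\}\quad(s>0),
\end{align*}
and let $\varphi_1(1,0)=\frac12-\varepsilon$ and $\varphi_j(1,0)=\frac12+\varepsilon$ for $j\neq1$. Each value lies between the two coordinates. The only possible discontinuity is at $(1,0)$, and its size is $3\varepsilon/2\leq\gamma$.

If nobody has the point $(1,0)$, the right and bottom sides supply degrees that differ by at least $\varepsilon$. If somebody has it, her degree is $\frac12\pm\varepsilon$, while the left side supplies a degree $\leq\frac12$ and the top side a degree $\geq\frac12$. So the contrast is at least $\varepsilon$. Since $\varphi_1(1,0)\leq\varphi_2(0,1)$, agent $1$ is not a dictator. Since $\varphi_3(0,1)\leq\varphi_2(1,0)$, neither is agent $2$.

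\emph{(b) Suppose that $n\geq4$ and $0<\gamma<3/4$.} Then $\varepsilon=\min\{3\gamma/4,(1+2\gamma)/5\}>2\gamma/3$. Define $\rho<\lambda$ by
$$\rho+\lambda=1,\qquad\lambda-\rho=3\varepsilon-2\gamma .$$
From $5\varepsilon\leq1+2\gamma$ we get $\rho\geq\varepsilon$ and $\lambda+\varepsilon\leq1$. From $\gamma<2\varepsilon$ we get $\lambda-\varepsilon+\gamma<\lambda+\varepsilon$. We use the same function $\varphi$ for all agents. On the left and bottom sides, let
$$\varphi(0,s)=\begin{cases}\lambda&\text{if } s=\lambda,\\ \min\{s,\rho-\varepsilon\}&\text{otherwise,}\end{cases}$$
$$\varphi(s,0)=\begin{cases}\min\{s,\lambda-\varepsilon\}&\text{if } s<\lambda-\varepsilon+\gamma,\\ \min\{s,\lambda+\varepsilon\}&\text{otherwise.}\end{cases}$$
Extend it to the other two sides by $\varphi(1-z_1,1-z_2)=1-\varphi(z_1,z_2)$. This is consistent at the corners, because $\varphi(0,1)=\rho-\varepsilon$ and $\varphi(1,0)=\lambda+\varepsilon$ add up to $1$. Each value lies between the two coordinates.

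The function $\varphi$ has a discontinuity of size $\lambda-\rho+\varepsilon=4\varepsilon-2\gamma\leq\gamma$ at $(0,\lambda)$, and one of size $\gamma$ at $(\lambda-\varepsilon+\gamma,0)$. Its only other discontinuities are the mirror images of these two. So G$_\gamma$ holds.

Given a profile, let $u_L,u_R,u_B,u_T$ be degrees supplied by the left, right, bottom and top sides. By construction,
\begin{align*}
&u_L\leq\rho-\varepsilon\ \text{ or }\ u_L=\lambda, && u_B\leq\lambda-\varepsilon\ \text{ or }\ u_B\geq\lambda-\varepsilon+\gamma,\\
&u_R\geq\lambda+\varepsilon\ \text{ or }\ u_R=\rho, && u_T\geq\rho+\varepsilon\ \text{ or }\ u_T\leq\rho+\varepsilon-\gamma.
\end{align*}
Suppose that any two of these four degrees differ by less than $\varepsilon$. Since $u_L\leq\lambda$ and $u_R\geq\rho$ in all cases, we must have $u_L=\lambda$ and $u_R=\rho$. This rules out the first alternatives for $u_B$ and $u_T$. But then
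$$u_B-u_T\geq\lambda-\rho-2\varepsilon+2\gamma=\varepsilon,$$
a contradiction. So the contrast is at least $\varepsilon$.

Finally, there is a profile in $\PP^*$ in which four agents have the points $(1,\rho)$, $(0,\lambda)$, $(0,0)$ and $(1,1)$. The first of them gets $\rho$ and the second gets $\lambda>\rho$, so agent $1$ is not a dictator. Since $\varphi(0,1)<\varphi(1,0)$, neither is agent $2$.
\end{proof}

The optimal rules satisfy the pointwise condition of Lemma \ref{l:grad}(a). The value $\Phi_n(\gamma)$ is therefore the same whether jumps are measured by that condition or by G$_\gamma$.

\begin{exa}
Let $n\geq4$, and suppose that a planner wants an independent and unanimous FCIF on $\PP^*$ with no dictator. For a contrast of $0.3$ she must accept jumps of size $0.4$, and these are enough. For a contrast of $0.45$ the required size is $0.625$, and for $0.5$ it is $0.75$. Allowing larger jumps gains her nothing.
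\end{exa}

\section{Conclusion}

Degrees of membership offer only a limited escape from the theorem of Kasher and Rubinstein. Suppose that there are at least three agents, each of whom names a clear member and a clear non-member. An independent and unanimous FCIF with the intermediate value property must then either have a dictator or, at some profile, give everybody the same degree. To guarantee a distinction without a dictator it has to jump, and Theorem \ref{t:contrast} says exactly by how much.

Our results concern Independence, or Fuzzy Independence at every threshold; we have not treated Fuzzy Independence at a single threshold. Theorem \ref{t:gradual} holds for all strict standards, but the exact trade-off is proved only on $\PP^*$. We leave open its analogue on the domains $\PP_\delta$ with $\delta<1$, and the question of how it changes when monotonicity is also required.

\end{document}
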